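# Gibbs Sampling of Ordered Eigenbases at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bingham, or real Harish-Chandra–Itzykson–Zuber (HCIZ), distribution has density proportional to $\exp\operatorname{Tr}(AQBQ^\top)$ on the orthogonal group. It underlies Bayesian and differentially private principal component analysis (PCA). Its complex analogue can be sampled in polynomial time, and efficient sampling in the real case has been posed as an open problem. We solve this problem for every symmetric $A$ when the eigenvalues of $B$ have an increasing discrete Hilbert transform. This open set of spectra contains the equally spaced weights of ordered PCA and the zeros of the classical orthogonal polynomials. For equally spaced weights, a two-column Gibbs sampler has relaxation time at most $2.65\binom n2$, whatever the norm and eigengaps of $A$. No choice of update probabilities can guarantee less than $\binom n2$. We also prove a Poincaré inequality independent of $A$, which is exactly sharp for the Hermite spectrum. The proof splits Bochner's formula along the circles traced by plane rotations. Arbitrary pairs of spectra are not covered.

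## 1 Introduction

Probabilistic versions of PCA replace the eigenbasis of a symmetric matrix $A$ by a random orthogonal matrix $Q=[q_1,\dots,q_n]$ with density proportional to
$$\exp\Big(\sum_{i=1}^n b_i\,q_i^\top Aq_i\Big).$$
Distinct weights $b_1>\dots>b_n$ order the components, as in Brockett's formulation of the eigenvalue problem [1]. This law is used as a prior and a conditional posterior in covariance estimation [2]. It is also the exponential mechanism for private PCA with score weights $b_i$ [3, 4]. In practice it is simulated by Gibbs sampling [5].

Leake, McSwiggen and Vishnoi [6] gave a polynomial-time sampler over the *unitary* group. Referring to Chikuse [7], they record efficient sampling over orthogonal orbits as open. Their method maps the complex law to a log-concave law on a polytope. Over the reals this fails already for $n=2$, where the image is a tilted arcsine distribution. Curvature arguments handle weak fields, and Gaussian approximation handles strong fields with large eigengaps. Data matrices need not fall in either case. We therefore ask: *can an ordered eigenbasis be sampled efficiently with no assumption on the data matrix?*

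We show that it can, under one explicit condition on the weights. The condition holds for $b_i=n-i$, where the exponent is the sum over $k$ of the variance captured by the first $k$ columns. To our knowledge, no polynomial mixing bound for unrestricted $A$ was previously known for any family of real orbits with $n$ distinct eigenvalues.

The proof treats $X=QBQ^\top$ as a point on a submanifold of the symmetric matrices. Rotating two columns of $Q$ moves $X$ around a circle. The directions of these circles diagonalize both the Ricci tensor and the Hessian of *every* linear function of $X$. All dependence on $A$ in Bochner's formula can therefore be absorbed into one-dimensional problems, where a linear potential cannot reduce the spectral gap.

Our contributions are the following.

1. We prove a **variance inequality with constants independent of $A$**. It bounds the relaxation time of the two-column Gibbs sampler. For equally spaced weights it gives a sampler whose cost is polynomial in $n$, $\log(2+\|A\|_F)$ and the logarithm of the inverse error.
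2. We show that **the bounds are tight**: within a factor $2.65$ for the Gibbs sampler with equally spaced weights, and exactly for Langevin dynamics with Hermite weights.
3. We **characterize the admissible weights**, extend the Poincaré inequality to rectangular matrices, and implement the exponential mechanism for ordered PCA with pure differential privacy.

The condition is a real restriction. It excludes repeated weights and weights with irregular gaps, so we do not settle the sampling problem for every orbit.

**Notation.** We take $n\ge2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|\cdot|$ is the Euclidean norm. Matrix spaces carry the Frobenius inner product. Haar probability measure on $O(n)$ is $dQ$, and $d_{\rm TV}$ is total variation distance.

## 2 Related work

**Bingham and HCIZ sampling.** For a single real unit vector, Ge, Lee, Lu and Risteski [8] gave an exact polynomial-time sampler, and Power [9] bounded the cost of a standard rejection method. Chaudhuri, Sarwate and Sinha [4] implemented private PCA with Hoff's Gibbs sampler and raised the question of its burn-in time. Yun and Dudeja [10] gave an asymptotically accurate sampler for fixed rank under spectral assumptions. Capel et al. [11] proved rapid mixing of Riemannian Langevin dynamics under conditions on the landscape and the temperature. The algorithm of [6] allows both spectra to be arbitrary, but only in the complex case. Our bounds concern real frames of full rank and place no condition on $A$.

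**Spectral gaps.** At $A=0$, the uniform-scan sampler is Kac's walk with added sign flips. The spectral gap of Kac's walk was analyzed in [12, 13]. Comparing an integrated Bochner formula with its one-site versions is a method of Helffer and Ledoux for spin systems on product spaces [14, 15]. We carry it out on a curved orbit, where the one-site motions do not commute, and reach the Gibbs sampler by a duality argument in the style of Hörmander [16]. The geometry we need is the classical geometry of isoparametric submanifolds [17]. Without a potential, Tang and Yan [18] determined the first eigenvalue of minimal isoparametric hypersurfaces. This includes our Hermite case with $n=3$ and $A=0$.

## 3 Problem setting

### 3.1 Target distribution

Let $A$ be a real symmetric $n\times n$ matrix and let $B=\operatorname{diag}(b)$ with $b_1>\dots>b_n$. Define
$$\mu_{A,B}(dQ)\propto e^{f(Q)}\,dQ,\qquad f(Q)=\operatorname{Tr}(AQBQ^\top). \tag{1}$$
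The inverse temperature is absorbed into $A$. We also write $\mu_{A,B}$ for the law of $X=QBQ^\top$ on the orbit $\mathcal M_b=\{QBQ^\top:Q\in O(n)\}$. The orbit carries the metric induced by the Frobenius norm.

Define the discrete Hilbert transform of the weights and its slopes by
$$h_i=\sum_{l\ne i}\frac1{b_i-b_l},\qquad \kappa_{ij}=\frac{h_i-h_j}{b_i-b_j},\qquad \kappa=\min_{i<j}\kappa_{ij},\qquad \bar\kappa=\max_{i<j}\kappa_{ij}.$$
We call $b$ **admissible** if $\kappa>0$, that is, if $h_1>\dots>h_n$. In that case set
$$c_{ij}=\max\Big\{1,\ \frac{2}{(b_i-b_j)(h_i-h_j)}\Big\},\qquad C(b)=\sum_{i<j}c_{ij}. \tag{2}$$
These constants are unchanged by translating or positively rescaling $b$.

### 3.2 The two-column Gibbs sampler

One step chooses a pair $i<j$ with probability $p_{ij}$ and redraws $(q_i,q_j)$ from (1) given the other columns [5]. Explicitly, it applies the rotation
$$q_i\leftarrow q_i\cos\theta+q_j\sin\theta,\qquad q_j\leftarrow-q_i\sin\theta+q_j\cos\theta \tag{3}$$
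and gives both columns independent random signs. With $M=Q^\top AQ$, the angle $\theta\in[0,\pi)$ has density proportional to
$$\exp\Big(\frac{b_i-b_j}{2}\big[(M_{ii}-M_{jj})\cos2\theta+2M_{ij}\sin2\theta\big]\Big).$$
Thus $2\theta$ is a von Mises variable, which can be drawn in bounded expected time [19]. In an eigenbasis of $A$, a step costs $O(n)$ expected operations. We count real arithmetic, elementary functions and standard random variates at unit cost.

Let $\mathbb E_{ij}$ be conditional expectation given the columns other than $i,j$, and let
$$\mathcal E_{ij}(F)=\mathbb E\,(F-\mathbb E_{ij}F)^2.$$
The transition operator is $P=\sum p_{ij}\mathbb E_{ij}$. Its relaxation time $t_{\rm rel}$ is the smallest constant such that $\operatorname{Var}F\le t_{\rm rel}\sum p_{ij}\mathcal E_{ij}(F)$ for all $F$.

**Remark 3.1.** If $A$ is diagonal and $Q\sim\mu_{A,B}$, then $Q^\top\sim\mu_{B,A}$. For sampling it therefore suffices that either spectrum be admissible. The other matrix is then unrestricted.

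## 4 Main results

**Theorem 4.1.** *Let $b$ be admissible and let $A$ be any real symmetric matrix. Under $\mu_{A,B}$, every square-integrable $F$ on $O(n)$ satisfies*
$$\operatorname{Var}F\le\sum_{i<j}c_{ij}\,\mathcal E_{ij}(F), \tag{4}$$
*and every smooth $u$ on $\mathcal M_b$ satisfies*
$$\operatorname{Var}u\le\frac1\kappa\,\mathbb E|\nabla u|^2. \tag{5}$$

*Proof.* The Langevin generator on the orbit is a sum $L=\sum L_{ij}$ of generators on circles. Bochner's formula gives
$$\mathbb E(Lu)^2\ge\sum_{i<j}\Big[\mathbb E(L_{ij}u)^2+\Big(\kappa_{ij}-\frac2{(b_i-b_j)^2}\Big)\mathbb E|\nabla_{ij}u|^2\Big].$$
Each circle has spectral gap at least $2/(b_i-b_j)^2$ for every $A$. This yields (5), and solving $Lu=F-\mathbb EF$ yields (4). Appendix A proves the bound on the circles, and Appendix B gives the full argument. ∎

Inequality (5) says that Langevin dynamics on the orbit has spectral gap at least $\kappa$. Inequality (4) controls the Gibbs sampler directly.

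**Corollary 4.2.** *Let $b$ be admissible and take $p_{ij}=c_{ij}/C(b)$. Then $t_{\rm rel}\le C(b)$ for every $A$.*

*Let $\Lambda=1+\|A\|_F\|B\|_F$ and $0<\delta<1$. Given an eigendecomposition of $A$, one can draw a starting point in $O(n^3)$ expected operations such that the law after $t$ steps is within total variation $\delta$ of $\mu_{A,B}$ whenever*
$$t\ge C(b)\Big[\frac{n^2}{2}\log(6n\Lambda)+\log\frac1\delta\Big].$$

The proof is in Appendix C.

**Example 4.3 (ordered PCA).** Let $b_i=n-i$. Then
$$h_i-h_{i+1}=\frac1i+\frac1{n-i}\ge\frac4n.$$
Hence $\kappa\ge4/n$ and $c_{ij}\le\max\{1,\,n/(2(j-i)^2)\}$. At most $n-1$ pairs have any given value of $j-i$, so
$$t_{\rm rel}\le C(b)\le\Big(1+\frac{\pi^2}6\Big)\binom n2<2.65\binom n2. \tag{6}$$
A sample costs $O(n^5\log(n\Lambda)+n^3\log(1/\delta))$ expected operations. If pairs are instead chosen uniformly, (4) gives $t_{\rm rel}\le\frac n2\binom n2$.

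The constants (2) distinguish two kinds of pairs.

**Regime I (separated weights).** If $(b_i-b_j)(h_i-h_j)\ge2$, the orbit has nonnegative Ricci curvature in the direction of the pair. Then $c_{ij}=1$, as in the Efron–Stein inequality for independent variables. In Example 4.3 this covers all pairs with $j-i\ge\sqrt{n/2}$.

**Regime II (nearby weights).** Otherwise the Ricci curvature in that direction is negative. Admissibility says that the spectral gap of the circle exceeds this deficit. The sampler of Corollary 4.2 updates such pairs more often.

## 5 Scope and sharpness

We now describe the admissible set, give matching lower bounds, and treat rectangular matrices. Proofs are in Appendix D.

### 5.1 Admissible weights

A vector $b$ is a critical point of the energy
$$\sum_iV(b_i)-\sum_{i<j}\log(b_i-b_j)$$
exactly when $h_i=V'(b_i)$ for all $i$. The admissible vectors are therefore the equilibria of $n$ logarithmic charges in a differentiable, strictly convex potential.

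**Proposition 5.1.** *The admissible vectors form an open set. Modulo translations, $b\mapsto h$ maps this set bijectively onto the strictly decreasing vectors with sum zero. Every admissible $b$ satisfies*
$$C(b)\le\Big(1+\frac{\bar\kappa}{\kappa}\Big)\binom n2.$$

When $V$ is twice differentiable, $\bar\kappa/\kappa$ is at most $\sup V''/\inf V''$ over $[b_n,b_1]$. The classical equilibrium equations [20, §6.7] give three families, with parameters $\gamma,\gamma'>-1$.

| Weights $b$ | $h_i$ |
|---|---|
| Zeros of the Hermite polynomial $H_n$ | $b_i$ |
| Zeros of the Laguerre polynomial $L_n^{(\gamma)}$ | $\frac12-\frac{\gamma+1}{2b_i}$ |
| Zeros of the Jacobi polynomial $P_n^{(\gamma,\gamma')}$ | $\frac{\gamma+1}{2(1-b_i)}-\frac{\gamma'+1}{2(1+b_i)}$ |

All three are admissible. For Hermite weights, $\kappa=\bar\kappa=1$ and $C(b)\le2\binom n2$.

### 5.2 Matching lower bounds

**Proposition 5.2.** *Let $b_1>\dots>b_n$, with mean $\bar b$.*

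*(a) For every choice of the probabilities $p_{ij}$, we have $\sup_A t_{\rm rel}\ge\binom n2$.*

*(b) At $A=0$, the spectral gap of Langevin dynamics is at most $\binom n2\big/\sum_i(b_i-\bar b)^2$.*

Part (a) shows that (6) is optimal up to its constant. For Hermite weights, the bound in (b) equals $1=\kappa$. Inequality (5) is then sharp, and no matrix $A$ gives a smaller spectral gap than $A=0$. For $b_i=n-i$, the infimum of the gap over $A$ lies between $4/n$ and $6/(n+1)$.

### 5.3 Rectangular matrices

Let $n>k\ge1$. Give $X\in\mathbb R^{n\times k}$ the uniform prior on matrices with singular values $\sigma_1>\dots>\sigma_k>0$. After $X$ is observed in isotropic Gaussian noise, its posterior density is proportional to $\exp\operatorname{Tr}(Y^\top X)$ for some matrix $Y$. Put
$$g_i=\frac{n-k}{\sigma_i}+\sum_{l\ne i}\Big(\frac1{\sigma_i-\sigma_l}+\frac1{\sigma_i+\sigma_l}\Big)\quad(1\le i\le k),$$
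where the sum runs over $1\le l\le k$, and set $g_{k+1}=\sigma_{k+1}=0$.

**Theorem 5.3.** *If $g_1>\dots>g_k>0$, then for every $Y$ this posterior satisfies (5) with*
$$\kappa=\min_{1\le i\le k}\frac{g_i-g_{i+1}}{\sigma_i-\sigma_{i+1}}.$$

For instance, if the $\sigma_i^2$ are the zeros of $L_k^{(n-k-1)}$, then $g_i=\sigma_i$ and $\kappa=1$.

## 6 Ordered PCA under pure differential privacy

Consider data $x_1,\dots,x_N\in\mathbb R^n$ with $|x_s|\le1$, and let $S=\sum_sx_sx_s^\top$. We score an ordered basis by its captured variance, averaged over truncation ranks:
$$\frac1{n-1}\sum_{k=1}^{n-1}\sum_{i\le k}q_i^\top Sq_i=\operatorname{Tr}(SQBQ^\top),\qquad b_i=\frac{n-i}{n-1}.$$
Replacing one observation changes the score by at most one. The exponential mechanism $\mu_{\varepsilon S/4,B}$ is therefore $\varepsilon/2$-differentially private [3].

**Corollary 6.1.** *Let $0<\varepsilon\le1$. Using one eigendecomposition and*
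$$O\big(n^5\log(nN/\varepsilon)+n^3N\big)$$
*expected operations, one can output an orthogonal matrix whose density is within a factor $e^{\pm\varepsilon/4}$ of that of $\mu_{\varepsilon S/4,B}$. The output is $\varepsilon$-differentially private.*

The algorithm runs the Gibbs sampler and then applies one small random rotation. Smoothing to turn a total variation guarantee into a pointwise one follows Mangoubi and Vishnoi [21]. The proof is in Appendix C.

## 7 Conclusion

For admissible weights, Gibbs sampling and Langevin dynamics for the real HCIZ distribution have relaxation times bounded independently of the data matrix. For ordered PCA with equally spaced weights, the Gibbs bound is optimal up to a factor $2.65$. Our argument gives no bound when neither spectrum is admissible, and we do not claim that mixing is slow in that case.

## Additional notation used in the Appendix

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary. For smooth $f$, let $\mu\propto e^f\,d\mathrm{vol}$ and $L=\Delta+\nabla f\cdot\nabla$. We use the following standard facts [22].

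The operator $-L$ is self-adjoint in $L^2(\mu)$, with discrete spectrum and smooth eigenfunctions, and $\mathbb E[-uLu]=\mathbb E|\nabla u|^2$. Every smooth function of mean zero equals $Lu$ for some smooth $u$. By expansion in eigenfunctions, for $\lambda>0$ each of the inequalities
$$\lambda\operatorname{Var}u\le\mathbb E|\nabla u|^2\quad\text{for all }u,\qquad\qquad \lambda\,\mathbb E|\nabla u|^2\le\mathbb E(Lu)^2\quad\text{for all }u \tag{7}$$
is equivalent to the spectral gap being at least $\lambda$. The integrated Bochner formula is
$$\mathbb E(Lu)^2=\mathbb E\Big[\|\nabla^2u\|_F^2+(\operatorname{Ric}-\nabla^2f)(\nabla u,\nabla u)\Big]. \tag{8}$$

Suppose $\mathcal M$ lies in a Euclidean space, with second fundamental form $\mathrm{II}$ and $\mathbf H=\operatorname{Tr}\mathrm{II}$. For a linear function $f=\langle A,\cdot\rangle$, the Gauss formulas give
$$\nabla^2f(v,v)=\langle A,\mathrm{II}(v,v)\rangle,\qquad \operatorname{Ric}(v,v)=\langle\mathbf H,\mathrm{II}(v,v)\rangle-\sum_e|\mathrm{II}(v,e)|^2, \tag{9}$$
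where $e$ runs over an orthonormal tangent basis.

## A Linear potentials on a sphere

The proof below uses the conformally invariant seminorm that appears in the Moser–Trudinger inequality [23]. We verify the needed invariance directly and make no novelty claim for the lemma. Theorem 4.1 needs only $m=1$.

**Lemma A.1.** *On a round sphere of dimension $m\ge1$ and radius $\rho$, the operator $\Delta+\nabla f\cdot\nabla$ has spectral gap at least $m/\rho^2$ for every affine function $f$.*

*Proof.* By scaling and rotation, take the unit sphere and $f=sz$, where $z$ is a coordinate. Put $Tu=\nabla z\cdot\nabla u$. Since $\Delta z=-mz$,
$$2Tu=\Delta(zu)-z\Delta u+mzu. \tag{10}$$

Let $u$ be a real nonconstant eigenfunction, with $(\Delta+sT)u=-\lambda u$. Expand $u=\sum_{\ell\ge0}u_\ell$ in spherical harmonics, so that $-\Delta u_\ell=\ell(\ell+m-1)u_\ell$. In this proof, inner products refer to the *uniform* measure.

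Multiplication by $z$ sends harmonics of degree $\ell$ to degrees $\ell-1$ and $\ell+1$. By (10), so does $T$. Writing $\tau_\ell=\langle u_{\ell+1},zu_\ell\rangle$, we obtain from (10)
$$\langle u_{\ell+1},Tu_\ell\rangle=-\ell\,\tau_\ell,\qquad \langle u_\ell,Tu_{\ell+1}\rangle=(\ell+m)\,\tau_\ell.$$
Set $w_\ell=\ell(\ell+1)\cdots(\ell+m-1)$. Then $w_0=0$ and $\ell w_{\ell+1}=(\ell+m)w_\ell$. Consequently
$$\sum_\ell w_\ell\langle u_\ell,Tu\rangle=\sum_\ell\big[(\ell+m)w_\ell-\ell w_{\ell+1}\big]\tau_\ell=0.$$
All series converge absolutely because $u$ is smooth. Pairing the eigenvalue equation with $\sum_\ell w_\ell u_\ell$ gives
$$\lambda\sum_{\ell\ge1}w_\ell\langle u_\ell,u_\ell\rangle=\sum_{\ell\ge1}\ell(\ell+m-1)\,w_\ell\langle u_\ell,u_\ell\rangle.$$
The sum on the left is positive, so $\lambda\ge m$. ∎

## B Formal proof of Theorem 4.1

We first prove a statement under three geometric assumptions, and then verify them for $\mathcal M_b$.

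### B.1 Assumptions

Let $\mathcal M$ be a compact connected submanifold, without boundary, of a Euclidean space.

**Assumption 1.** *The tangent bundle is an orthogonal sum of smooth subbundles $\mathcal D_\alpha$ of ranks $m_\alpha$. There are nonzero normal fields $\eta_\alpha$, with all inner products $\langle\eta_\alpha,\eta_\beta\rangle$ constant, such that*
$$\mathrm{II}(v,w)=\sum_\alpha\langle v_\alpha,w_\alpha\rangle\,\eta_\alpha.$$
*Here $v_\alpha$ is the component of $v$ in $\mathcal D_\alpha$.*

**Assumption 2.** *For each $\alpha$, the manifold is partitioned into round spheres of dimension $m_\alpha$ and radius $1/|\eta_\alpha|$ that are tangent to $\mathcal D_\alpha$. We call them the $\alpha$-leaves.*

**Assumption 3.** *The volume measure, conditioned on an $\alpha$-leaf, is uniform on that leaf.*

Under Assumption 1, $\mathbf H=\sum_\alpha m_\alpha\eta_\alpha$. Define the constants
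$$\kappa_\alpha=\langle\mathbf H,\eta_\alpha\rangle,\qquad \lambda_\alpha=m_\alpha|\eta_\alpha|^2.$$

**Proposition B.1.** *Suppose Assumptions 1–3 hold and every $\kappa_\alpha$ is positive. Let $f=\langle A,\cdot\rangle$ be any linear function and let $\mu\propto e^f\,d\mathrm{vol}$. Then the spectral gap of $L$ is at least $\min_\alpha\kappa_\alpha$. If $\mathbb E_\alpha$ denotes conditional expectation given the $\alpha$-leaf, then for all $F\in L^2(\mu)$,*
$$\operatorname{Var}F\le\sum_\alpha c_\alpha\,\mathbb E(F-\mathbb E_\alpha F)^2,\qquad c_\alpha=\max\{1,\lambda_\alpha/\kappa_\alpha\}.$$

### B.2 Proof of Proposition B.1

*Step 1: splitting the generator.* A unit-speed great circle of an $\alpha$-leaf has ambient acceleration of length $|\eta_\alpha|$. By Assumption 1, the component of this acceleration normal to $\mathcal M$ is $\eta_\alpha$. Its tangential component therefore vanishes, so the leaves are totally geodesic.

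It follows that the Hessian of a function restricted to a leaf is the $\mathcal D_\alpha$-block of its Hessian on $\mathcal M$. Write $\nabla_\alpha^2u$ for this block and $\nabla_\alpha u$ for the $\mathcal D_\alpha$-component of the gradient. The Langevin generator on an $\alpha$-leaf is
$$L_\alpha u=\operatorname{Tr}\nabla_\alpha^2u+\nabla_\alpha f\cdot\nabla_\alpha u,$$
and $L=\sum_\alpha L_\alpha$.

By Assumption 3, the conditional law of $\mu$ on a leaf is the uniform law tilted by $e^f$. Hence $\mathbb E_\alpha L_\alpha u=0$. Applying Lemma A.1 and (7) on each leaf and averaging gives
$$\mathbb E(L_\alpha u)^2\ge\lambda_\alpha\,\mathbb E|\nabla_\alpha u|^2. \tag{11}$$

*Step 2: comparing Bochner formulas.* Assumption 1 and (9) give
$$\nabla^2f(v,v)=\sum_\alpha\langle A,\eta_\alpha\rangle|v_\alpha|^2,\qquad \operatorname{Ric}(v,v)=\sum_\alpha\big(\kappa_\alpha-|\eta_\alpha|^2\big)|v_\alpha|^2.$$
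Insert these in (8) and discard the off-diagonal blocks of $\nabla^2u$:
$$\mathbb E(Lu)^2\ge\sum_\alpha\mathbb E\Big[\|\nabla_\alpha^2u\|_F^2+\big(\kappa_\alpha-|\eta_\alpha|^2-\langle A,\eta_\alpha\rangle\big)|\nabla_\alpha u|^2\Big]. \tag{12}$$
An $\alpha$-leaf has Ricci curvature $(m_\alpha-1)|\eta_\alpha|^2=\lambda_\alpha-|\eta_\alpha|^2$. Applying (8) on each leaf and averaging gives
$$\mathbb E(L_\alpha u)^2=\mathbb E\Big[\|\nabla_\alpha^2u\|_F^2+\big(\lambda_\alpha-|\eta_\alpha|^2-\langle A,\eta_\alpha\rangle\big)|\nabla_\alpha u|^2\Big]. \tag{13}$$
The terms containing $A$ in (12) and (13) are identical. Therefore
$$\mathbb E(Lu)^2\ge\sum_\alpha\Big[\mathbb E(L_\alpha u)^2+(\kappa_\alpha-\lambda_\alpha)\,\mathbb E|\nabla_\alpha u|^2\Big]. \tag{14}$$

*Step 3: the spectral gap.* By (11) and (14),
$$\mathbb E(Lu)^2\ge\sum_\alpha\kappa_\alpha\,\mathbb E|\nabla_\alpha u|^2\ge\big(\min_\alpha\kappa_\alpha\big)\,\mathbb E|\nabla u|^2.$$
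The first claim follows from (7).

*Step 4: the variance inequality.* If $\kappa_\alpha\ge\lambda_\alpha$, drop the gradient term in (14). Otherwise, (11) shows that this term is at least $(\kappa_\alpha/\lambda_\alpha-1)\,\mathbb E(L_\alpha u)^2$. Together these give
$$\sum_\alpha c_\alpha^{-1}\,\mathbb E(L_\alpha u)^2\le\mathbb E(Lu)^2. \tag{15}$$
Let $F$ be smooth with mean zero, and solve $Lu=F$. Using $\mathbb E_\alpha L_\alpha u=0$, then Cauchy–Schwarz and (15),
$$\mathbb EF^2=\sum_\alpha\mathbb E\big[(F-\mathbb E_\alpha F)\,L_\alpha u\big]\le\Big(\sum_\alpha c_\alpha\,\mathbb E(F-\mathbb E_\alpha F)^2\Big)^{1/2}\big(\mathbb EF^2\big)^{1/2}.$$
This proves the second claim for smooth $F$. Both sides of that claim are continuous in $L^2(\mu)$, so it holds for all $F$. ∎

### B.3 Verification for the orbit

The orbit $\mathcal M_b$ is compact. It is connected because it is the image of $SO(n)$. At $X=QBQ^\top$, put $\Pi_i=q_iq_i^\top$. The matrices $\Pi_i$ form an orthonormal basis of the normal space. The tangent space is the orthogonal sum of the lines
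$$\mathcal D_{ij}=\mathbb R\,(q_iq_j^\top+q_jq_i^\top),\qquad i<j.$$

The rotation (3) moves $X$ along the curve
$$X(\theta)=X+\frac{b_i-b_j}{2}\Big[(\cos2\theta-1)(\Pi_i-\Pi_j)+\sin2\theta\,(q_iq_j^\top+q_jq_i^\top)\Big]. \tag{16}$$
This is a circle of radius $(b_i-b_j)/\sqrt2$ tangent to $\mathcal D_{ij}$. It consists of the points of the orbit that have the same projections $\Pi_l$ for all $l\ne i,j$. For each pair, these circles therefore partition the orbit.For $y\in\mathbb R^n$, consider the normal field $\xi_y=\sum_ly_l\Pi_l$. Formula (16) holds for $\xi_y$ with $y$ in place of $b$. Its ambient derivative in a direction $v\in\mathcal D_{ij}$ is thus
$$D_v\xi_y=\frac{y_i-y_j}{b_i-b_j}\,v.$$
The Weingarten identity $\langle\mathrm{II}(v,w),\xi_y\rangle=-\langle D_v\xi_y,w\rangle$ now gives Assumption 1 with
$$\eta_{ij}=-\frac{\Pi_i-\Pi_j}{b_i-b_j}.$$
Since $1/|\eta_{ij}|$ is the radius of the circle (16), Assumption 2 holds.

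Normalized volume on the orbit is invariant under conjugation, so it is the image of Haar measure. Haar measure is invariant under the right rotations (3), which traverse each circle at constant speed. This gives Assumption 3.

Finally, $\mathbf H=\sum_{i<j}\eta_{ij}=-\sum_ih_i\Pi_i$, so
$$\langle\mathbf H,\eta_{ij}\rangle=\frac{h_i-h_j}{b_i-b_j}=\kappa_{ij},\qquad \lambda_{ij}=\frac2{(b_i-b_j)^2}.$$
Proposition B.1 now proves (5). It also proves (4) for functions of $X$, because on such functions the leaf average is $\mathbb E_{ij}$.

### B.4 Column signs

The law (1) is invariant under changing the sign of any column. Decompose $L^2(\mu_{A,B})$ on $O(n)$ orthogonally according to parity in each column. Each $\mathbb E_{ij}$ commutes with sign changes, so it suffices to prove (4) on each parity class.

Functions that are even in every column are exactly the functions of $X$, which were treated above. If $F$ is odd in some column, then $\mathbb E_{ij}F=0$ for any pair containing that column. For such a pair, $\mathcal E_{ij}(F)=\operatorname{Var}F$. Since $c_{ij}\ge1$, (4) follows. ∎

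## C Proofs of the algorithmic corollaries

### C.1 Small random rotations

**Lemma C.1.** *For $0<r\le1/2$, one can generate in $O(n^3)$ expected operations an orthogonal matrix $G$ with $\|G-I\|\le nr$ whose density with respect to $dQ$ is at most $(3/r)^{n^2}$.*

*Proof.* For $i<n$, let $v_i$ be independent uniform unit vectors in $\operatorname{span}(e_i,\dots,e_n)$. Let $G_i$ be the plane rotation taking $e_i$ to $v_i$. Then $G=G_1\cdots G_{n-1}$ is Haar distributed on $SO(n)$ [24].

Condition on $|v_i-e_i|\le r$ for all $i$. Since $\|G_i-I\|=|v_i-e_i|$, we obtain $\|G-I\|\le nr$. The unit sphere in $\mathbb R^m$ is covered by at most $(3/r)^m$ caps of Euclidean radius $r$. Each cap thus has probability at least $(r/3)^m$. The conditional density on $O(n)$ is at most
$$2\prod_{m=2}^n(3/r)^m\le(3/r)^{n^2}.$$

To sample a cap, draw $y$ uniformly from its orthogonal projection on $e_i^\perp$, which is a ball. Accept $v_i=y+\sqrt{1-|y|^2}\,e_i$ with probability $\sqrt{1-r^2}/\sqrt{1-|y|^2}$. This probability is at least $\sqrt3/2$. Multiplying by each $G_i$ costs $O(n^2)$ operations. ∎

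For orthogonal $Q$ and $G$, we will use the estimate
$$|f(QG)-f(Q)|\le\|A\|_F\,\|GBG^\top-B\|_F\le2\Lambda\|G-I\|. \tag{17}$$

### C.2 Proof of Corollary 4.2

The bound on $t_{\rm rel}$ is (4). The operator $P$ is an average of orthogonal projections, so it is positive semidefinite. Its norm on mean-zero functions is therefore at most $1-1/C(b)$.

Let $Q_*$ contain the eigenvectors of $A$ in decreasing order of eigenvalue. It maximizes $f$. Start the chain at $Q_*G$, with $G$ from Lemma C.1 and $r=1/(2n\Lambda)$.

By (17), $f\ge\max f-1$ on the support of this starting law. The Haar density of $\mu_{A,B}$ is at least $e^{f-\max f}\ge1/e$ there. The starting density $\rho_0$ relative to $\mu_{A,B}$ is thus at most $e(6n\Lambda)^{n^2}$. Using reversibility and $\operatorname{Var}\rho_0\le\sup\rho_0$, the total variation distance after $t$ steps is at most
$$\tfrac12\|P^t(\rho_0-1)\|_{L^2(\mu_{A,B})}\le\tfrac{\sqrt e}{2}\,e^{-t/C(b)}\,(6n\Lambda)^{n^2/2}.$$
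This is at most $\delta$ for the stated values of $t$. ∎

### C.3 Proof of Corollary 6.1

Take $A=\varepsilon S/4$, and let $p$ be the Haar density of $\mu_{A,B}$. Since $0\le f\le\varepsilon N/4$, we have $p\ge e^{-\varepsilon N/4}$. Set
$$r=\frac{\varepsilon}{16n\Lambda},\qquad \delta=\frac\varepsilon{16}\,e^{-\varepsilon N/4}\Big(\frac r3\Big)^{n^2}.$$
Use Corollary 4.2 to draw $Q$ with total variation error at most $\delta$. Output $QG$, where $G$ is an independent draw from Lemma C.1.

If $Q$ had density exactly $p$, the output density at $Z$ would be $\mathbb E\,p(ZG^{-1})$. By (17), this is within a factor $e^{\pm\varepsilon/8}$ of $p(Z)$. The conditional density of $QG$ given $Q$ lies in $[0,(3/r)^{n^2}]$. The error in the law of $Q$ therefore changes the output density at any point by at most $\delta(3/r)^{n^2}\le\varepsilon p/16$.

The ratio of the output density to $p$ consequently lies in
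$$\Big[e^{-\varepsilon/8}-\frac\varepsilon{16},\ e^{\varepsilon/8}+\frac\varepsilon{16}\Big]\subset\big[e^{-\varepsilon/4},\,e^{\varepsilon/4}\big].$$
For data sets that differ in one observation, the exact densities differ by a factor at most $e^{\varepsilon/2}$. The output densities thus differ by a factor at most $e^\varepsilon$.

Finally, $\Lambda\le1+N\sqrt n$ and $\log(1/\delta)=O(n^2\log(nN/\varepsilon)+N)$. The operation count follows from Example 4.3. ∎

## D Proofs for Section 5

Pairing the terms in the definition of $h$ gives
$$\sum_ih_i=0,\qquad \sum_ih_ib_i=\binom n2. \tag{18}$$

### D.1 Proof of Proposition 5.1

Admissibility consists of finitely many strict inequalities between continuous functions, so it is an open condition.

Let $y$ be strictly decreasing with sum zero, and consider
$$\Phi(b)=\sum_{i<j}\log(b_i-b_j)-\langle y,b\rangle.$$
This is a strictly concave function of the positive gaps $d_l=b_l-b_{l+1}$. Moreover,
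$$\langle y,b\rangle=\sum_{l<n}(y_1+\dots+y_l)\,d_l,$$
and all these coefficients are positive. Hence $\Phi\to-\infty$ as the gap vector leaves every compact subset of the open positive orthant. So $\Phi$ has exactly one critical point modulo translations. Its critical point equation is $h=y$, which proves the bijection.

For distinct $i,j,l$, the cyclic sum of $1/((b_i-b_j)(b_i-b_l))$ is zero. Expanding the squares therefore gives
$$|h|^2=2\sum_{i<j}(b_i-b_j)^{-2}.$$
Since $c_{ij}\le1+2/(\kappa(b_i-b_j)^2)$, we obtain $C(b)\le\binom n2+|h|^2/\kappa$. By (18),
$$n|h|^2=\sum_{i<j}(h_i-h_j)^2\le\bar\kappa\sum_{i<j}(h_i-h_j)(b_i-b_j)=\bar\kappa\,n\binom n2.$$
This proves the bound on $C(b)$. ∎

### D.2 Proof of Proposition 5.2

(a) Choose a pair with $p_{ij}\le1/\binom n2$, and consider
$$F=Q_{ii}Q_{ji},\qquad \tilde F=-Q_{ij}Q_{jj}.$$
These are smooth functions of $X$ that depend only on column $i$ and only on column $j$, respectively. Every other pair update fixes at least one of these two columns. Hence
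$$\sum_{l<l'}p_{ll'}\,\mathcal E_{ll'}(F)\le p_{ij}\operatorname{Var}F+\mathbb E(F-\tilde F)^2. \tag{19}$$
At $X=B$, the differential of $F$ is nonzero. Orthogonality of rows $i$ and $j$ gives
$$F-\tilde F=-\sum_{l\ne i,j}Q_{il}Q_{jl},$$
which vanishes to second order at $X=B$.

Take $A=sB$ and let $s\to\infty$. Since $\|X\|_F$ is constant on the orbit, the density is proportional to $\exp(-s\|X-B\|_F^2/2)$. By Laplace's method, $\sqrt s\,(X-B)$ converges, with all moments, to a standard Gaussian on the tangent space at $B$. Thus $s\operatorname{Var}F$ has a positive limit, while $\mathbb E(F-\tilde F)^2=O(s^{-2})$. Dividing (19) by $\operatorname{Var}F$ gives
$$1/t_{\rm rel}\le p_{ij}+O(1/s),$$
which proves (a).

(b) Use the coordinates of $X$ in an orthonormal basis of the symmetric matrices as test functions. At $A=0$ we have $\mathbb EX=\bar bI$, so their variances sum to $\sum_i(b_i-\bar b)^2$. Their squared gradients sum to $\dim\mathcal M_b=\binom n2$. Summing the Poincaré inequalities gives the claim. For Hermite weights $h=b$, so (18) shows that the bound equals $1$. ∎

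### D.3 Proof of Theorem 5.3

Write $X=U\operatorname{diag}(\sigma)V^\top$, where $U\in\mathbb R^{n\times k}$ has orthonormal columns $u_i$ and $V\in O(k)$ has columns $v_i$. The orbit is compact. It is connected because $n>k$ and a simultaneous sign change lets us take $V\in SO(k)$. The matrices $\Pi_i=u_iv_i^\top$ form an orthonormal basis of its normal space. There are three types of leaves.

| Motion | Tangent space | Radius | $\eta_\alpha$ |
|---|---|---|---|
| Rotate $(u_i,u_j)$ and $(v_i,v_j)$ by equal angles | $\mathbb R(u_iv_j^\top+u_jv_i^\top)$ | $\frac{\sigma_i-\sigma_j}{\sqrt2}$ | $-\frac{\Pi_i-\Pi_j}{\sigma_i-\sigma_j}$ |
| Rotate them by opposite angles | $\mathbb R(u_iv_j^\top-u_jv_i^\top)$ | $\frac{\sigma_i+\sigma_j}{\sqrt2}$ | $-\frac{\Pi_i+\Pi_j}{\sigma_i+\sigma_j}$ |
| Move $u_i$ on the unit sphere orthogonal to the other $u_l$ | $\{wv_i^\top:U^\top w=0\}$ | $\sigma_i$ | $-\frac{\Pi_i}{\sigma_i}$ |

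To check the first two rows, write the relevant $2\times2$ block as
$$\tfrac{\sigma_i+\sigma_j}2\,I+\tfrac{\sigma_i-\sigma_j}2\operatorname{diag}(1,-1).$$
Equal rotations fix the first summand and move the second around a circle. Opposite rotations do the reverse. The leaves in the third row are spheres of dimension $n-k$. The listed tangent spaces are mutually orthogonal, and their dimensions add to $nk-k$, the dimension of the orbit.

The same calculation applies to the normal field $\xi_y=\sum_ly_l\Pi_l$. On the three types of tangent space, $D_v\xi_y$ equals $v$ multiplied by
$$\frac{y_i-y_j}{\sigma_i-\sigma_j},\qquad \frac{y_i+y_j}{\sigma_i+\sigma_j},\qquad \frac{y_i}{\sigma_i},$$
respectively. The Weingarten identity gives Assumption 1 with the listed normals, and the listed radii give Assumption 2. After completing $U$ to an element of $O(n)$, each motion is the right action of a compact subgroup of $O(n)\times O(k)$. Invariance of Haar measure gives Assumption 3.

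Summing the normals with their multiplicities yields $\mathbf H=-\sum_ig_i\Pi_i$. The constants $\kappa_\alpha$ are therefore
$$\frac{g_i-g_j}{\sigma_i-\sigma_j},\qquad \frac{g_i+g_j}{\sigma_i+\sigma_j},\qquad \frac{g_i}{\sigma_i}.$$
Adding the inequalities $g_l-g_{l+1}\ge\kappa(\sigma_l-\sigma_{l+1})$ shows that each is at least $\kappa$. Proposition B.1 completes the proof. ∎
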